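# Integer Multicommodity Flows with Additive Excess: A Tight Bound in Terms of the Flow Number

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G=(V,E)$ be a connected undirected supply graph with arbitrary capacities, and suppose that the requests can be met fractionally. We ask how much must be added to every capacity so that an integer multiflow meets them. Randomized rounding needs about $\sqrt{c\log|E|}$ on an edge of large capacity $c$. We prove a bound that is independent of the capacities and the requests. It depends only on the flow number $F$ of the unweighted graph $G$, which measures the congestion and the path length needed for uniform traffic.

a) The main result is that adding $O(\sqrt F)$ to every capacity suffices. This is $O(\sqrt{\log|V|})$ for bounded-degree expanders and for hypercubes. The bound extends to Eulerian digraphs and, multiplied by the largest request, to unsplittable flows.

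b) The order $\sqrt F$ is optimal: some bounded-degree expanders require $\Omega(\sqrt{\log|V|})$.

c) Statement a) is existential. In polynomial time we achieve $O(F)$ deterministically and $O(\sqrt{F\log|E|})$ with randomization.

The proof cuts a sparse set of flow paths in two. The halves form two single-commodity flows, and these absorb the rounding errors of all other paths.

**Keywords:** multicommodity flows, unsplittable flows, additive rounding, expanders, discrepancy.

**Classification:** 05C21, 68W25, 90C10, 90C35.

## 1 Introduction

**(a) The Problem:**

An instance $(G,H,c,r)$ consists of a supply graph $G=(V,E)$ with integer capacities $c$ and a demand graph $H=(T,D)$ with integer requests $r$. A multiflow is *subject to $c$* if no edge carries more than its capacity. Its value for $d\in D$ is written $f(d)$.

Korach and Penn [10] showed that for planar $G\cup H$, a fractionally solvable instance has an integer solution once every request is lowered by one. Srivastav and Stangier [16] looked for a counterpart in general graphs. They routed a $(1-\epsilon)$-fraction of every request when capacities and requests are $\Omega(\epsilon^{-2}\log(|E|+|D|))$. With an example of Pfeiffer they also showed that no constant reduction of the requests works in general.

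Their guarantee differs in kind from that of Korach and Penn, because its loss grows with the numbers in the input. We look for a loss that does not grow, and we place it on the capacities.

**(1.1) Additive Excess Problem**

Given $G$, find a small $\eta$ such that $(G,H,c+\eta,r)$ is integrally solvable whenever $(G,H,c,r)$ is fractionally solvable.

We treat the stronger unsplittable version. Commodity $i$ has terminals $s_i\ne t_i$ and a size $0<r_i\le r_{\max}$, and it must use a single path. Integer multiflows are the case $r_i=1$.

It is convenient to work with connected Eulerian digraphs, in which every vertex has equal in-degree and out-degree. An undirected graph is identified with the digraph that has two opposite arcs for each edge. A bound for the arcs then gives twice that bound for the edges.

**(1.2) Flow Number**

Let $G$ have $m$ arcs. Its *flow number* $F$ is the least positive integer with the following property. For every ordered pair $(e,e')$ of arcs there is a random path $R(e,e')$ with at most $F$ arcs from the tail of $e$ to the tail of $e'$, and
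$$\frac1m\sum_{e,e'}\mathbb P\big(g\in R(e,e')\big)\le F\qquad\text{for every arc } g .$$

For undirected graphs this is, up to a constant factor, the parameter of Kolman and Scheideler [9] taken with unit capacities. The actual capacities $c$ play no role in it. Clearly $\operatorname{diam}(G)\le F\le m$. Both $F$ and the paths $R$ can be computed by linear programming.

Suppose that $t$ steps of the (possibly lazy) random walk lead from any vertex to any vertex $v$ with probability at least $\deg^+(v)/2m$. Then $F\le 2t$. Indeed, let $R$ be the walk conditioned on its ends, with cycles erased. Its load is at most twice that of $m$ stationary walks, which is at most $t$. This and bit-fixing paths in the hypercube give the following examples.

- Bounded-degree expanders and hypercubes on $n$ vertices have $F=O(\log n)$.
- A $k$-regular graph whose nontrivial eigenvalues are at most $k^{1-\gamma}$ in absolute value has $F=O(\log n/(\gamma\log k))$. For fixed $\gamma$ and $k=n^{\Omega(1)}$ this is a constant.

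**(b) The Results:**

Throughout, $C$ denotes a sufficiently large absolute constant.

**Theorem** *Let $G$ be a connected undirected graph or Eulerian digraph with flow number $F$. For every fractional routing with loads $x(e)$ there is an unsplittable routing of the same commodities with load at most*
$$x(e)+C\sqrt F\,r_{\max}$$
*on every $e\in E$. For every large even $n$ there is a bounded-degree expander on $n$ vertices for which this bound is optimal up to the value of $C$, even with unit sizes.* □

These are Theorems 2.5 and 4.2. The new paths may use edges with $x(e)=0$. In polynomial time we obtain the excess $O(\sqrt{F\log m})\,r_{\max}$ with randomization (Theorem 2.5) and $O(F)\,r_{\max}$ deterministically (Theorem 3.3).

For reduced demands we obtain a linear dependence on $1/\epsilon$.

**Corollary** *Let $(G,H,c,r)$ be fractionally solvable, with $G$ connected. Let $0<\epsilon<1$ and $c(e)\ge C\sqrt F/\epsilon$ for all $e$. Then there is an integer multiflow subject to $c$ with $f(d)\ge\lfloor(1-\epsilon)r(d)\rfloor$ for all $d\in D$.* □

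One consequence needs no assumption on the flow number. Every fractionally solvable undirected instance becomes integrally solvable, with $c$ unchanged, if one new vertex is joined to each vertex $v$ with capacity $O(\deg v)$ (Corollary 3.4).

**(c) The Methods:**

Vector balancing rounds paths of length $l$ with error $O(\sqrt l)$, so the obstacle is long paths. A small flow number does not let us replace them all by short ones. They may carry a huge amount of flow, while the added capacity is small.

We therefore cut only some paths in two. The front halves form a flow to a common auxiliary sink, and the back halves a flow from a common auxiliary source. When an uncut path is rounded up, we subtract its front from the first flow and its back from the second. When it is rounded down, we add them. Along the path itself the total load does not change. What matters is that the two auxiliary flows do not become very negative.

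An arc that carries auxiliary flow $a$ can thus tolerate an error of $\Delta+a$, where $\Delta$ is of order $\sqrt F$. We cut a path when it is long with respect to the weights $(\Delta+a)^{-2}$. Since $\int_0^\infty(\Delta+a)^{-2}\,da=1/\Delta$, only $O(1/\Delta)$ units are ever cut at one arc.

Finally we round the two auxiliary flows as single-source flows and reconnect the halves. Reconnecting costs $O(F/\Delta)$, which balances $\Delta$.

**(d) Related Work**

The rounding of Raghavan and Thompson [14], on which [16] builds, has excess $O(\sqrt{c\log m}+\log m)$. Karp et al. [8] round paths of length $l$ with excess $O(l)$; see also Bansal and Nagarajan [4].

The closest earlier tool is the flow shortening of Kolman and Scheideler [9]. For uniform capacities it reduces all path lengths to $O(F/\epsilon)$ at the price of a factor $1+\epsilon$. For large $c$ this gives the excess $O(\sqrt{cF})$ with [8], and $O((cF)^{1/3})$ with optimal vector balancing. Both still grow with $c$.

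An excess of $O(r_{\max})$ is known for a single source [6], cycles [15], outerplanar graphs [1], series-parallel digraphs [12], and planar $G\cup H$ and some extensions (see [13]). For arbitrary demands on expanders or hypercubes we know of no earlier bound that is polylogarithmic and independent of $c$.

We use two results of others. One is the theorem of Dinitz, Garg and Goemans [6]. The other is the solution of the Komlós problem by Guo, Fang and Lu [7a], whose short proof by Karingula and Lovett [7b] is recalled in Section 3.

## 2 Flow Generation by Cutting and Joining

Let $G$ be a connected Eulerian digraph with $m$ arcs, and scale the sizes so that $r_{\max}=1$. A fractional routing consists of sets $\Gamma_i$ of simple $(s_i,t_i)$-paths with values $\lambda(P)>0$ that sum to $r_i$. Let $\Gamma$ be the disjoint union of the $\Gamma_i$. The load vector is $x=\sum_P\lambda(P)\chi_P$, where $\chi$ denotes incidence vectors. Note that $\lambda(P)\le1$.

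For $a\in\mathbb R^E$ let $\partial a(v)$ be the outflow minus the inflow at $v$. Let $[v]$ be the unit vector of $v$.

We round with the following lemma, which is proved in Section 3.

**Lemma 2.1** *Let $W_1,\dots,W_k$ be finite families of vectors in $\mathbb R^N$. Let each member have a positive weight and a real profit, and let the weights sum to one in each family. Let $\bar w$ and $\bar\pi$ be the weighted sums of all vectors and of all profits.*

*(i) If all vectors have Euclidean norm at most $\rho$, there are $w_i\in W_i$ of total profit at least $\bar\pi$ with $\|\sum_i w_i-\bar w\|_\infty\le\kappa\rho$, where $\kappa=60$. With $\kappa=O(\sqrt{\log 2N})$ they can be found in randomized polynomial time.*

*(ii) If all vectors have $\ell_1$-norm at most $\rho$, then $w_i\in W_i$ with $\|\sum_i w_i-\bar w\|_\infty\le2\rho$ can be found in deterministic polynomial time.*

Fix an Euler tour of $G$. Since $F\le m$, we can divide it into consecutive *segments* $Z$ with
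$$F\le|Z|\le2F-1 .$$
The segments partition $E$. Write $\mathrm{first}(Z)$ and $\mathrm{last}(Z)$ for the end vertices of $Z$.

Let $P\in\Gamma_i$, and let $e$ be an arc of $P$ that lies in the segment $Z$. We define two walks.

- The *front* follows $P$ from $s_i$ to the tail of $e$, and then follows $Z$ from $e$ to $\mathrm{last}(Z)$.
- The *back* follows $Z$ from $\mathrm{first}(Z)$ through $e$, and then follows $P$ to $t_i$.

Let $\alpha(P,e)$ and $\beta(P,e)$ be their incidence vectors, with multiplicities. Then $\alpha(P,e)+\beta(P,e)=\chi_P+\chi_Z$.

We maintain vectors $a,b\in\mathbb R^E$ and numbers $\nu(Z)$, all initially zero. To *cut the amount $\theta$ of $P$ at $e$* means to add $\theta\alpha(P,e)$ to $a$, $\theta\beta(P,e)$ to $b$, and $\theta$ to $\nu(Z)$. Negative amounts are allowed. If the amounts cut from $P$ total $\theta(P)$, and $h_i=\sum_{P\in\Gamma_i}\theta(P)$, then
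$$\partial a=\sum_i h_i[s_i]-\sum_Z\nu(Z)[\mathrm{last}(Z)],\qquad \partial b=\sum_Z\nu(Z)[\mathrm{first}(Z)]-\sum_i h_i[t_i], \tag{1}$$
$$a+b=\sum_P\theta(P)\chi_P+\sum_Z\nu(Z)\chi_Z. \tag{2}$$

**(2.1) Split Routing**

A *split routing of defect $\delta\ge0$* consists of a set $J$ of commodities, a path $P_i\in\Gamma_i$ for each $i\notin J$, and $a,b,\nu$ with three properties.

1. Equation (1) holds with $h_i=r_i$ for $i\in J$ and $h_i=0$ for $i\notin J$.
2. $\sum_{i\notin J}r_i\chi_{P_i}+a+b=x+\sum_Z\nu(Z)\chi_Z$.
3. $a\ge-\delta$, $b\ge-\delta$ and $\nu\le\delta$ in every coordinate.

We first construct a split routing of defect $O(\sqrt F)$, and then turn it into an unsplittable routing.

**(2.2) Path Cutting Algorithm CUTPATH($\Delta$)**

INPUT: The paths $\Gamma$, their values $\lambda$, and a number $\Delta\ge1$.

OUTPUT: Nonnegative $a,b,\nu$, and a set of *kept* paths, each with a marked arc.

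```
begin
a := 0, b := 0, ν := 0, τ := F/Δ².
for each P = (e_1, ..., e_l) in Γ do
  for j = 1, ..., l set
    u_j := 1/(Δ + a(e_j))²,  v_j := 1/(Δ + b(e_j))².
  k := least index with u_1 + ... + u_k ≥ τ  (k := l if there is none).
  S := u_1 + ... + u_k,  S' := v_(k+1) + ... + v_l.
  if S' < τ then
    keep P and mark e_k.
  else
    for j ≤ k cut the amount λ(P) u_j/(2S)  of P at e_j.
    for j > k cut the amount λ(P) v_j/(2S') of P at e_j.
end for
end
```

A path that is not kept is cut with its entire value $\lambda(P)$.

**Lemma 2.2** *At the end of CUTPATH($\Delta$) we have $\nu(Z)\le8\Delta$ for all segments. Every kept path, with marked arc $e_k$, satisfies*
$$\sum_{j<k}\frac1{(\Delta+a(e_j))^2}+\sum_{j>k}\frac1{(\Delta+b(e_j))^2}\le\frac{2F}{\Delta^2}. \tag{3}$$

**Proof.** When a path is kept, both sums in (3) are smaller than $\tau$. Afterwards $a$ and $b$ only increase. This proves (3).

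For an arc $e$ put
$$\psi(e)=\frac1{\Delta+a(e)}+\frac1{\Delta+b(e)} .$$
This quantity starts at $2/\Delta$, never increases, and stays positive.

Consider a path that is cut, and write $\lambda=\lambda(P)$. Here $S'\ge\tau$, so $k<l$, and hence also $S\ge\tau$.

Let $j\le k$. The amount cut at $e_j$ is at most $\lambda u_j/(2\tau)$. The cuts at $e_{k+1},\dots,e_l$ have total amount $\lambda/2$, and all their fronts contain $e_j$. So $a(e_j)$ grows by at least $\lambda/2$. Let $A\ge1$ be the old value of $\Delta+a(e_j)$. Since $\lambda\le1$, the decrease of $\psi(e_j)$ is at least
$$\frac1A-\frac1{A+\lambda/2}\ \ge\ \frac{\lambda}{4A^2}=\frac{\lambda u_j}4 .$$
Hence the amount cut at $e_j$ is at most $2/\tau$ times the decrease of $\psi(e_j)$.

The same holds for $j>k$, because the backs of the cuts at $e_1,\dots,e_k$ contain $e_j$ and raise $b(e_j)$ by at least $\lambda/2$.

The total amount cut at one arc is therefore at most $(2/\tau)(2/\Delta)=4\Delta/F$. A segment has fewer than $2F$ arcs, so $\nu(Z)\le 8\Delta$. □

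Now we round the kept paths. Let $\kappa\ge1$ be a value for which Lemma 2.1 (i) is available in dimension $4m$, and put
$$\Delta=4\kappa\sqrt F .$$

**Lemma 2.3** *There is a split routing of defect $9\Delta$.*

**Proof.** Let $a,b,\nu$ be the output of CUTPATH($\Delta$). For a kept path $P$ let $\alpha_P,\beta_P,Z_P$ be the front, back and segment that belong to its marked arc.

Commodity $i$ gets the following options. Each kept path $P\in\Gamma_i$ is an option of weight $\lambda(P)/r_i$, with the vector
$$w_P=r_i\left(\Big(\frac{\alpha_P(e)}{\Delta+a(e)}\Big)_{e\in E},\ \Big(\frac{\beta_P(e)}{\Delta+b(e)}\Big)_{e\in E},\ \Big(\frac{\mathbf 1_{Z=Z_P}}{\Delta}\Big)_{Z}\right).$$
Any remaining weight goes to an option called *split*, with the zero vector.

Each of $\alpha_P$ and $\beta_P$ is the sum of a piece of $P$ and a piece of $Z_P$. The two pieces of $Z_P$ together have $|Z_P|+1\le2F$ arcs. From $(y+z)^2\le2y^2+2z^2$ and (3) we get
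$$\|w_P\|_2^2\le\frac{4F+4F+1}{\Delta^2}\le\frac{9F}{\Delta^2}\le\frac1{\kappa^2}. \tag{4}$$

By Lemma 2.1 (i) we can choose one option for each commodity with error at most $1$ in every coordinate. Let $J$ be the set of commodities that choose *split*. For $i\notin J$ let $P_i$ be the chosen path.

For a kept path $P\in\Gamma_i$ put $\lambda'(P)=r_i$ if $P$ is chosen, and $\lambda'(P)=0$ otherwise. Cut the possibly negative amount $\lambda(P)-\lambda'(P)$ of $P$ at its marked arc. Call the resulting data $a',b',\nu'$. The error bound says precisely that
$$|a'-a|\le\Delta+a,\qquad|b'-b|\le\Delta+b,\qquad|\nu'-\nu|\le\Delta .$$
Thus $a',b'\ge-\Delta$, and $\nu'\le9\Delta$ by Lemma 2.2. This is property 3.

Put $\lambda'(P)=0$ for the paths that were not kept. From every $P\in\Gamma$ we have now cut the total amount $\lambda(P)-\lambda'(P)$. So $h_i=r_i$ on $J$ and $h_i=0$ outside $J$. Properties 1 and 2 follow from (1) and (2). □

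For the joining step we need the theorem of Dinitz, Garg and Goemans [6]:

*If a nonnegative flow in a digraph sends amounts $r_i\le1$ from one source to given terminals, then one can find in polynomial time a single path for each terminal such that the load of every arc exceeds its flow by at most $1$.*

By reversing the arcs, the same holds for one sink.

**Lemma 2.4** *Let a split routing of defect $\delta$ be given. For each $i\in J$ we can compute in deterministic polynomial time a path $A_i$ starting at $s_i$, a path $B_i$ ending at $t_i$, and the distribution of a random path $M_i$ with at most $6F$ arcs from the end of $A_i$ to the start of $B_i$, such that on every arc*
$$\sum_{i\notin J}r_i\chi_{P_i}+\sum_{i\in J}r_i\big(\chi_{A_i}+\mathbb E\chi_{M_i}+\chi_{B_i}\big)\le x+7\delta+6 .$$

**Proof.** Add $\delta$ to $a$ on every arc. The result is nonnegative, and $\partial a$ is unchanged because $G$ is Eulerian.

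Add a sink $\omega$. For each segment $Z$ add an arc from $\mathrm{last}(Z)$ to $\omega$ that carries $\max(\nu(Z),0)\le\delta$. By (1), each $v\in V$ now has net outflow at least $\sum_{i\in J:\,s_i=v}r_i$. Decompose this flow into cycles and paths to $\omega$, and discard the cycles and the surplus. What remains sends $r_i$ from $s_i$ to $\omega$ for each $i\in J$.

By [6] we obtain segments $Z_i$ and paths $A_i$ from $s_i$ to $\mathrm{last}(Z_i)$ with
$$\sum_{i\in J}r_i\chi_{A_i}\le a+\delta+1,\qquad\sum_{i:\,Z_i=Z}r_i\le\delta+1\quad\text{for all }Z .$$
Symmetrically we obtain segments $Z_i'$ and paths $B_i$ from $\mathrm{first}(Z'_i)$ to $t_i$, with the same bounds for $b$. By properties 2 and 3, the paths $P_i$, $A_i$ and $B_i$ together have load at most $x+3\delta+2$.

We connect $A_i$ to $B_i$ through a random intermediate point, as in Valiant and Brebner [17]. Let $Y$ be the segment after $Z_i$ on the tour, and $Y'$ the segment before $Z'_i$. Choose arcs $e\in Y$, $g\in E$ and $e'\in Y'$ uniformly and independently. Concatenate four walks:

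1. the part of $Y$ from $\mathrm{last}(Z_i)$ to the tail of $e$;
2. $R(e,g)$;
3. $R(g,e')$;
4. the part of $Y'$ from the tail of $e'$ to $\mathrm{first}(Z'_i)$.

Erasing cycles gives a path $M_i$ with at most $6F$ arcs.

A segment serves as $Y$ for commodities of total size at most $\delta+1$. So the first walks have load at most $\delta+1$. Since $|Y|\ge F$, a fixed pair $(e,g)$ is chosen by an expected total size of at most $(\delta+1)/(Fm)$. By (1.2), the second walks have expected load at most $\delta+1$. The other two walks are symmetric. The paths $M_i$ thus add at most $4\delta+4$. □

**Theorem 2.5** *Let $G$ be a connected Eulerian digraph or undirected graph. For every fractional routing with loads $x$ there is an unsplittable routing with loads at most $x+C\sqrt F\,r_{\max}$. One with loads at most $x+C\sqrt{F\log m}\,r_{\max}$ can be found in randomized polynomial time.*

**Proof.** Apply Lemma 2.4 to the split routing of Lemma 2.3. The possible vectors $r_i\chi_{M_i}$ have Euclidean norm at most $\sqrt{6F}$. Lemma 2.1 (i) therefore fixes all the $M_i$ with a further error of at most $\kappa\sqrt{6F}\le\Delta$.

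Route each $i\in J$ on a path contained in the walk $A_iM_iB_i$, and each $i\notin J$ on $P_i$. The excess on an arc is at most $64\Delta+6=O(\kappa\sqrt F)$.

Apart from the two calls of Lemma 2.1 (i), all steps are deterministic and polynomial. The two values of $\kappa$ in that lemma give the two statements. □

The proof also covers commodities that are routed only in part.

**Theorem 2.6** *Let $G$ be as above. Let a fractional routing with loads $x$ carry the fraction $z_i\in[0,1]$ of commodity $i$, and let $\pi_i\ge0$ be profits. Then there is a set of commodities that contains all $i$ with $z_i=1$, has profit at least $\sum_i\pi_iz_i$, and can be routed unsplittably with loads at most $x+C\sqrt F\,r_{\max}$.*

**Proof.** For each $i$ with $z_i<1$ add to $\Gamma_i$ a shortest $(s_i,t_i)$-path of value $(1-z_i)r_i$, and call it a *dummy*. Let $x^0$ be the load of the dummies. A dummy has at most $F$ arcs and every $u_j$ is at most $\Delta^{-2}$. So CUTPATH sets $k=l$ and keeps it.

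In Lemma 2.3 append $m$ coordinates to all vectors. They are $r_i\chi_P/\Delta$ for a dummy $P$, and zero for all other options. The bound in (4) becomes $10F/\Delta^2$, which is still at most $1/\kappa^2$. Give the dummies profit $0$, and give the other options of $i$ profit $\pi_i$.

The choice then has profit at least $\sum\pi_iz_i$, and the chosen dummies have load at least $x^0-\Delta$. The final routing contains these dummies and has load at most $x+x^0+64\Delta+6$. Deleting them leaves a load of at most $x+65\Delta+6$. □

As in [16], let $K_R$ be a reduction of the requests with minimum sum for which $r^*=r-K_R$ can be met fractionally.

**Corollary 2.7** *Let $(G,H,c,r)$ be an instance with $G$ connected.*

*(i) There is an integer multiflow subject to $c+C\sqrt F$ with $\lfloor r^*(d)\rfloor\le f(d)\le\lceil r^*(d)\rceil$ for all $d$ and $\sum_d f(d)\ge\sum_d r^*(d)$.*

*(ii) Let $0<\epsilon<1$ and $c\ge C\sqrt F/\epsilon$. Then there is an integer multiflow subject to $c$ with $f(d)\ge\lfloor(1-\epsilon)r^*(d)\rfloor$ for all $d$ and $\sum_d f(d)\ge(1-\epsilon)\sum_d r^*(d)$.*

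**Proof.** For (i), divide the flow of $d$ among $\lceil r^*(d)\rceil$ commodities of size and profit one, all but at most one of them fully routed. Then apply Theorem 2.6. For (ii), first multiply the fractional flow by $1-\epsilon$. □

## 3 Vector Balancing and a Deterministic Algorithm

The next inequality was conjectured by Komlós and proved by Guo, Fang and Lu [7a]. The argument below is that of Karingula and Lovett [7b], written with densities. It is not ours. We include it so that the paper can be checked without these recent preprints.

**Theorem 3.1** *For $w_1,\dots,w_k\in\mathbb R^N$ of Euclidean norm at most $1$ there are signs $\sigma_i$ with $\|\sum_i\sigma_iw_i\|_\infty\le9\pi$.*

**Proof.** Let $p$ be a continuous probability density with compact support and mean $\mu$ on a space $\mathbb R^N\times\{0,1\}^j$. The $w_i$ act on the first factor.

*Claim. If $\|p-p(\cdot+6w_i)\|_1\le2/3$ for all $i$, then $\mu+\sum_i\sigma_iw_i\in\operatorname{conv}(\operatorname{supp}p)$ for some signs.*

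We use induction on $k$, for all $j$ at once. The case $k=0$ is clear. For $k\ge1$ put $u=3w_k$, and define a density with one more binary coordinate by
$$p'(z,0)=\tfrac12\max\{p(z+u),p(z-u)\},\qquad p'(z,1)=\tfrac12\min\{p(z+u),p(z-u)\}.$$
Its mean is $(\mu,\xi)$, where $\xi=\frac12\big(1-\frac12\|p-p(\cdot+2u)\|_1\big)\ge\frac13$.

Sorting two pairs of numbers does not increase their $\ell_1$-distance. Hence $p'$ satisfies the hypothesis for $w_1,\dots,w_{k-1}$. By induction there is a point $z^*=\mu+\sum_{i<k}\sigma_iw_i$ such that $(z^*,\xi)$ is a convex combination of points of $\operatorname{supp}p'$.

In this combination the points $(z,1)$ have total weight $\xi$, and for them both $z+u$ and $z-u$ lie in $\operatorname{supp}p$. For each point $(z,0)$ at least one of the two does. So there is a number $\gamma$ with $|\gamma|\le1-\xi\le\frac23$ such that $z^*+tu\in\operatorname{conv}(\operatorname{supp}p)$ for all $t\in[\gamma-\xi,\gamma+\xi]$. This interval contains $\frac13$ or $-\frac13$, which proves the claim.

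Now put $L=9\pi$ and $p=\phi^2$, where $\phi(z)=\prod_jL^{-1/2}\cos(\pi z_j/2L)$ on $[-L,L]^N$ and $\phi=0$ elsewhere. The function $\phi$ is Lipschitz. Its partial derivatives are orthogonal in $L^2$, and each has norm $\pi/2L$. Thus $\|\phi-\phi(\cdot+6w_i)\|_2\le3\pi/L=\frac13$. By Cauchy–Schwarz, $\|p-p(\cdot+6w_i)\|_1\le\frac23$. The claim applies with $\mu=0$. □

**Proof of Lemma 2.1.** (i) We round bit by bit, as in [11].

Pass to a vertex of the polytope of all weightings with the same $\bar w$ and $\bar\pi$. At most $2(N+1)$ weights are then fractional. Take the least $T$ with $2^T\ge4(N+1)$. Round the weights down to multiples of $2^{-T}$, and give the remainder in each family to its most profitable member of positive weight. This moves $\bar w$ by at most $\rho$ and does not lower the profit.

For $t=T,\dots,1$, each family has an even number of members whose weight is an odd multiple of $2^{-t}$. Pair them up. In every pair $(w,w')$ move the weight $2^{-t}$ from one member to the other, in the direction that Theorem 3.1 gives for the differences $w-w'$. Reverse all directions if the profit would otherwise fall. This step moves $\bar w$ by at most $18\pi\rho\,2^{-t}$ in each coordinate. In the end all weights are $0$ or $1$, and the total error is below $(18\pi+1)\rho<60\rho$.

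Each step involves $O(N)$ vectors. For the algorithmic statement, replace Theorem 3.1 by the result of Bansal, Dadush and Garg [3]: for $k$ vectors of norm at most $1$, signs with discrepancy $O(\sqrt{\log 2k})$ can be found in randomized polynomial time.

(ii) This is the argument of Beck and Fiala [5]. Suppose that $M>0$ members have fractional weight. They lie in at most $M/2$ families. Call a coordinate *active* if their absolute entries in it sum to more than $2\rho$. Fewer than $M/2$ coordinates are active.

We can therefore move the fractional weights, preserving the family sums and the active coordinates, until one more weight is $0$ or $1$. Repeat this. Once a coordinate is inactive, it changes by at most $2\rho$ in total. □

We now construct a split routing by linear algebra and maximum flows alone.

**Lemma 3.2** *A split routing of defect $12F$ can be found in deterministic polynomial time.*

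**Proof.** We maintain nonnegative variables $y(P)$ and $h_i$ with $h_i+\sum_{P\in\Gamma_i}y(P)=r_i$. We also maintain nonnegative $a,b,\nu$ that satisfy (1) and
$$\sum_Py(P)\chi_P+a+b=x+\sum_Z\nu(Z)\chi_Z. \tag{5}$$

Call a commodity *open* if at least two of its variables are positive. Call a path *open* if $y(P)>0$ and its commodity is open. We keep a set $U\subseteq E$ that contains all open paths. Initially $y=\lambda$, $U=E$, and everything else is zero. While $U\neq\emptyset$ we perform two steps.

*Step 1.* Vary the positive variables of the open commodities, and preserve the following quantities:

- the sum of the variables of each commodity;
- the load $\sum_{P\ni e}y(P)$ for each $e\in U$;
- the sum $\sum_{s_i=v}h_i$ for each tail $v$ of an arc of $U$;
- the sum $\sum_{t_i=v}h_i$ for each head $v$ of an arc of $U$.

Every open commodity has a path inside $U$, so (1) and (5) stay valid. Apart from one equation per commodity there are at most $3|U|$ equations. At a vertex of this polytope, at most $3|U|$ commodities are therefore open. Move to such a vertex. The open paths then have total value at most $3|U|$.

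*Step 2.* Compute a maximum flow in the bipartite network in which each open path $P$ may send $y(P)$ to its own arcs, and each arc of $U$ accepts at most $6$. The links from paths to arcs have infinite capacity. Let $U'$ be the set of arcs that are reachable in the residual network from a path with unsent value. These arcs are saturated, so $|U'|\le|U|/2$.

An open path that is not contained in $U'$ is not reachable. It therefore sends its whole value, and sends nothing to $U'$. Cut each such path at its arcs in the amounts sent, and transfer its value from $y(P)$ to $h_i$. This preserves (1) and (5). Replace $U$ by $U'$.

After $O(\log m)$ rounds $U$ is empty and no commodity is open. With $J=\{i:h_i=r_i\}$ we have a split routing. An arc receives cuts only in the round in which it leaves $U$, and then at most $6$. Hence $\nu(Z)\le12F$. □

**Theorem 3.3** *In a connected Eulerian digraph, a fractional routing with loads $x$ can be turned in deterministic polynomial time into an unsplittable routing with loads at most $x+(96F+6)\,r_{\max}$. In a connected undirected graph the excess is at most twice as large.*

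**Proof.** Combine Lemmas 3.2 and 2.4. Then fix the paths $M_i$ by Lemma 2.1 (ii) with $\rho=6F$. The excess is at most $7\cdot12F+6+12F$. □

For integer multiflows the running time stays polynomial when $c$ and $r$ are written in binary. First fix the integer part of each path value. Only polynomially many units remain, and these become commodities of size one.

**Corollary 3.4** *Let $(G,H,c,r)$ be any fractionally solvable undirected instance. Join a new vertex to every $v\in V$ by an edge of capacity $800\deg_G(v)$, and leave $c$ unchanged on $E$. An integer solution of the new instance can be found in deterministic polynomial time.*

**Proof.** Discard isolated vertices, and represent the new edge at $v$ by $\deg_G(v)$ parallel edges. Routing through the new vertex on random parallel edges shows that this graph has $F\le2$. Theorem 3.3 gives an integer multiflow with excess at most $396$ on each edge.

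For each $uv\in E$, send the excess paths from $u$ to $v$ through the new vertex. The new edge at $v$ then carries at most $792\deg_G(v)$. □

## 4 Optimality

The *butterfly* of order $l$ has vertices $(j,z)$ with level $0\le j\le l$ and $z\in\{0,1\}^l$. Its *layer* $j$ consists of the edges between $(j-1,z)$ and $(j,z')$, where $z$ and $z'$ agree outside coordinate $j$. Each input $(0,s)$ is joined to each output $(l,t)$ by exactly one path of length $l$, which we call *monotone*.

**Lemma 4.1** *Let $q$ be a sufficiently large multiple of $4$, and put $l=q+1$ and $N=l2^l$. There are $q2^l$ monotone paths $P_i$, with exactly $q/2$ on every edge, such that for all signs $\sigma_i$ the numbers $D(e)=\sum_{i:\,e\in P_i}\sigma_i$ satisfy*
$$\sum_e|D(e)|\ge N\sqrt q/200 .$$

**Proof.** Start $q$ paths at every input. Treat the $N$ vertices below level $l$ in order of level. At each of them send a uniformly random half of the paths along one forward edge, and the rest along the other. Every vertex then receives $q$ paths, and every edge $q/2$.

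Fix the signs. Call a vertex *quiet* if $|D(e)|<\sqrt q/100$ on both of its forward edges. Condition on the choices at earlier vertices, and let $p$ of the paths at the current vertex be positive.

If $p\notin[q/4,3q/4]$, the vertex is not quiet. Otherwise the first edge gets exactly $j$ positive paths with probability
$$\binom pj\binom{q-p}{q/2-j}\Big/\binom q{q/2}\le\sqrt{\frac{2q}{p(q-p)}}\le\frac4{\sqrt q}.$$
Here we used $\binom pj\le2^p/\sqrt p$ and $\binom q{q/2}\ge2^q/\sqrt{2q}$. At most $\sqrt q/100+1$ values of $j$ can make the vertex quiet. For large $q$ it is thus quiet with conditional probability at most $1/16$.

So the probability that at least $N/2$ vertices are quiet is at most $2^N16^{-N/2}=2^{-N}$. There are only $2^{q2^l}<2^N$ sign vectors. Hence, for some choice of the paths, every sign vector leaves more than $N/2$ vertices that are not quiet. □

The next proof controls detours by their total length, in the manner of Andrews et al. [2].

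**Theorem 4.2** *There is a constant $\gamma>0$ such that for every sufficiently large even $n$ there is a graph $G$ with $n$ vertices, maximum degree at most $7$ and edge expansion at least $\gamma$ that has the following property. For every integer $c\ge\log_2 n$ there is a fractionally solvable instance on $G$ with all capacities equal to $c$, in which every integer multiflow meeting the requests puts at least $c+\gamma\sqrt{\log n}$ on some edge.*

*These graphs have $F=\Theta(\log n)$, so the excess is $\Omega(\sqrt F)$.*

**Proof.** *The graph.* Take the largest $q$ as in Lemma 4.1 with $n\ge4N\cdot7^{5l+1}$. Then $q=\Theta(\log n)$ and $q/4\le c$.

Let $B$ consist of two butterflies, called *planes*, that share their inputs and their outputs. It is $4$-regular, has $2N$ vertices and $4N$ edges, and has diameter at most $3l$.

Start with a simple cubic expander $X$ on $n$ vertices. While at least $n/2$ vertices are unused, choose $2N$ unused vertices at pairwise distance more than $5l$ in the current graph, and place a copy of $B$ on them. The choice is possible because a ball of radius $5l$ has fewer than $7^{5l+1}$ vertices.

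The final graph $G$ is simple, has degree at most $7$, and inherits the expansion of $X$. If it contains $M$ copies, then $n\le4MN$, and so
$$|E|=4MN+3n/2\le10MN .$$

*Leaving a copy is expensive.* Consider a cycle that lies neither in $X$ nor in a single copy. Let $B'$ be the last copy placed that has an edge on it. A maximal subpath of the cycle without edges of $B'$ joins two distinct vertices of $B'$, and it existed before $B'$ was placed. So the cycle is longer than $5l$.

Now let a simple path between two vertices of a copy use an edge outside that copy. One of its excursions from the copy closes to such a cycle with at most $3l$ edges of the copy. The path is therefore longer than $2l$.

*The instance.* In every copy, request one unit between the ends of each path of Lemma 4.1. In addition, request $c-q/4$ units between the ends of each edge of a copy, and $c$ units between the ends of each edge of $X$. Route the edge requests directly, and split the other requests evenly between the two planes. Every edge then carries exactly $c$.

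*Reference paths.* Consider an integer solution, made of simple paths $Q$, with loads at most $c+\eta$. We assign to each $Q$ a *reference path* $Q^*$ with
$$|Q^*\setminus Q|\le|Q|-|Q^*|. \tag{6}$$

For an edge request, $Q^*$ is the edge itself, and (6) holds since $G$ is simple. For a request from $(0,s)$ to $(l,t)$, the path $Q^*$ is the monotone path in one of the two planes. If $Q$ uses an edge outside its copy, then $|Q|>2l$, and either plane will do.

Otherwise $Q$ crosses every layer an odd number of times. Suppose it crosses layer $j$ only once. Before that crossing it uses only earlier layers, so coordinates $j,\dots,l$ are still those of $s$. After the crossing it uses only later layers, so coordinates $1,\dots,j$ are already those of $t$. The crossing edge therefore lies on the monotone path of one plane.

Between two such layers $Q$ stays away from levels $0$ and $l$, so all these edges lie in the same plane. Choose $Q^*$ in that plane, or in either plane if no layer is crossed only once. Every edge of $Q^*\setminus Q$ lies in a layer that $Q$ crosses at least three times. This proves (6).

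*Counting.* The reference paths have total length $c|E|$, and the paths $Q$ have total length at most $(c+\eta)|E|$. By (6), $\sum_Q|Q^*\setminus Q|\le\eta|E|$. Let $y(e)$ be the number of reference paths through $e$. Then $y(e)\le c+\eta+|\{Q:e\in Q^*\setminus Q\}|$, and so
$$\sum_e\max\{y(e)-c,0\}\le2\eta|E|\le20\eta MN .$$

In each copy, regard the plane of a reference path as its sign. On the two edges of that copy that correspond to a butterfly edge $e$, the value $y-c$ is $D(e)/2$ and $-D(e)/2$. By Lemma 4.1 the left side above is at least $MN\sqrt q/400$. Hence $\eta\ge\sqrt q/8000$. □

## 5 Conclusion and Open Problems

1. As a function of the flow number, the worst additive excess in Problem (1.1) is $\Theta(\sqrt F)$. On bounded-degree expanders it is $\Theta(\sqrt{\log n})$ in the worst case, however large the capacities are.

2. Our polynomial-time bounds are $O(F)$ and $O(\sqrt{F\log m})$. The only nonconstructive step behind $O(\sqrt F)$ is Theorem 3.1. Any polynomial-time version of it with a constant bound carries over directly.

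3. The flow number does not determine the excess of each individual graph. Cycles have large flow number and constant excess [15]. Which parameter does determine it? In particular, is $\sqrt{\log n}$ the true order for the hypercube?

4. The connecting paths $M_i$ ignore edge costs. It is open which cost guarantees are compatible with an excess of $O(\sqrt F)$.
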